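\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{When not to update: Exact Regret of Nonparametric Bandits with Scarce Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rewards are delayed or lost, a contextual bandit strategy can reduce its exploration with elapsed time or with the number $\tau_n$ of observed rewards. We study this choice at the level of exact constants, for an arbitrary compact class of mean reward functions. We construct one strategy, driven by $\tau_n$, whose expected regret in round $n$ is at most $(C(f)+o(1))/\tau_n$ uniformly over all delay sequences. Here $C(f)$ is the Graves--Lai constant of the problem without delays. If $q(n)$ rewards are expected by time $n$, its cumulative regret is at most $(C(f)+o(1))\sum_{j\le n}1/q(j)$. For every concave unbounded $q$, no uniformly good strategy improves this constant when the missing rewards are lost. Knowledge of the horizon $N$ changes the answer by an exponential amount, and we determine the optimal regret in that case too. For $q(n)=n^\gamma$ with $\gamma<1$, the two optimal orders are $N^{1-\gamma}$ and $(\log N)^{1/\gamma}$. The results concern Gaussian errors, and either the ordinary regret for separated arms or the regret above a fixed tolerance. The lower bounds use a nondegeneracy condition.
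\end{abstract}

\section{Introduction}

In a contextual bandit problem, a decision maker sees a covariate, chooses an arm and earns a reward. The reward is often reported late, and sometimes never. A physician, for instance, has to treat every patient, although follow-up may be completed for a shrinking share of them. An inferior treatment is then paid for each time it is given, but it is informative only when the outcome is recorded.

\citet{AY2} studied this problem for nonparametric mean rewards, measuring the severity of the delays by a lower bound $q(n)$ on the expected number of rewards seen by time $n$. They compared two randomized strategies. The first, $\eta_1$, lowers its exploration probability in every round. The second, $\eta_2$, lowers it only when a reward arrives. They proved strong consistency for both, found examples in favor of each, and asked for a regret analysis and for strategies that tune exploration locally. Behind this comparison lies a more basic question. What is the smallest regret that any strategy can have when feedback is this scarce, and how must it explore?

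We give three answers.
\begin{enumerate}
\item A single strategy, which explores locally at a rate proportional to $1/\tau_n$, has regret at most $(C(f)+o(1))/\tau_n$ in round $n$ for every sequence of arrival times (Theorem~\ref{thm:upper}). Rewards may be reordered, lost, or released in batches of any size. The strategy is told nothing about the delays.
\item For every concave unbounded $q$, the resulting bound $C(f)\sum_{j\le n}1/q(j)$ is the best possible without knowledge of the horizon, even for strategies that know the loss probabilities (Theorem~\ref{thm:lower}). In this sense it is exactly optimal not to update while waiting.
\item If the horizon $N$ is known, exploration should be done at the start, when observations are cheapest. Regret of order $N^{o(1)}$ is then attainable when $q(n)/\log n\to\infty$, and for nontrivial convex classes only then. Its optimal value is given by a nonlinear version of the Graves--Lai problem (Theorem~\ref{thm:horizon}).
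\end{enumerate}
For example, take two arms with gap $\Delta$ and $q(n)=\sqrt n$. The optimal regret is $4\sqrt N/\Delta$ when the horizon is unknown, and $4(\log N)^2/\Delta^3$ when it is known. With full feedback both values are $2(\log N)/\Delta$.

\section{Setup and related literature}\label{sec:setup}

There are $\ell\ge2$ arms. The covariates $X_1,X_2,\ldots$ are i.i.d.\ with law $P_X$ on a compact metric space $\X$, such as $[0,1]^d$ or a finite set. Put $\Z=\X\times\{1,\ldots,\ell\}$ and let $\|\cdot\|$ be the supremum norm. For a function $g$ on $\Z$, write
\[
g^*(x)=\max_i g(x,i),\qquad \Delta_g(x,i)=g^*(x)-g(x,i).
\]
Note that $\|\Delta_g-\Delta_h\|\le2\|g-h\|$. In round $j$ the strategy sees $X_j$, pulls an arm $I_j$ and earns
\[
Y_j=f(Z_j)+\xi_j,\qquad Z_j=(X_j,I_j).
\]
The pair $(j,Y_j)$ is revealed at the end of round $t_j\in\{j,j+1,\ldots,\infty\}$, and $t_j$ is not announced in advance. We set
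\[
\tau_n=1+\#\{j:t_j<n\},
\]
which is one more than the number of rewards available in round $n$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:class}
The function $f$ belongs to a known class $\F$ of continuous functions that is compact for $\|\cdot\|$. Also $P_X\ge\underline c\,\lambda$, where $\lambda$ is a known probability measure with full support and $\underline c>0$ may be unknown.
\end{assumption}

\begin{assumption}\label{ass:noise}
The errors $\xi_j$ are i.i.d.\ $N(0,1)$. The covariate sequence, the error sequence, the sequence $(t_j)$ and the random numbers used by the strategy are mutually independent.
\end{assumption}

Assumption~\ref{ass:class} covers H\"older balls of any smoothness, as well as compact parametric models. Fix $A\ge1$ such that $|g(z)-h(z')|\le A$ for all $g,h\in\F$ and $z,z'\in\Z$.

Fix a tolerance $\delta\ge0$ and let $S=\{z:\Delta_f(z)>0,\ \Delta_f(z)\ge\delta\}$. The regret in round $n$ and the cumulative regret are
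\[
r_n(f)=\E_f\big[\Delta_f(Z_n)\one\{Z_n\in S\}\big],\qquad R_n(f)=\sum_{j\le n}r_j(f).
\]
For $\delta=0$ this is the ordinary regret. For $\delta>0$ it is a lenient regret in the sense of \citet{MM}. We also use $T_n(g,\rho)=\#\{j\le n:\Delta_g(Z_j)\ge\rho\}$. Unlike \citet{MM}, we require strategies to keep $T_n(g,\rho)$ small for every $\rho>0$, so that they remain consistent.

Exact regret constants originate with \citet{LR}, and with \citet{GL} for structured models. They have been attained for Lipschitz and linear models with finitely many contexts \citep{MCP,HLS}, and for general problems with finitely many decisions \citep{CMP,DM}. We borrow from \citet{LS17} and \citet{DM} the scheme of estimating $f$, testing the estimate with the cheapest adequate design, and exploring heavily if the test fails. These works assume immediate feedback. With continuous covariates there are also infinitely many decision rules, with no positive gap between the best rule and the others.

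Randomized allocation with nonparametric estimates is due to \citet{YZ}, and was extended to delays by \citet{AY1,AY2}. Indexing its exploration probability by the number of observed rewards is the idea of their strategy $\eta_2$. Exploration at rate $1/n$ goes back at least to \citet{ACF}. \citet{JGS} give black-box reductions in which delay has an additive cost. \citet{VCP} prove Lai--Robbins type lower bounds for delayed conversions, \citet{LSKM} treat unrestricted delay distributions that do not change with time, and \citet{LCH} bound the regret of Lipschitz bandits in terms of the total delay. \citet{GM} study a complementary model, in which extra observations arrive free of charge. To our knowledge, the exact regret has not been determined when only $o(n)$ rewards are observed.

\section{The proposed strategies}

\subsection{Histograms, plans and tests}\label{sec:tools}

For each level $k\ge1$ choose a finite Borel partition of $\X$ into bins $B$ with $\lambda(B)\ge1/\log(k+2)$, so that the largest diameter tends to zero. For instance, start with the trivial partition, continue with the Voronoi partitions of finer and finer nets, and repeat each for long enough. A \emph{cell} is a set $c=B\times\{i\}$. There are at most $M_k=\ell\log(k+2)$ cells, and we fix a point $z_c$ in each.

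By equicontinuity there are numbers $\omega_k\downarrow0$ such that every $g\in\F$ varies by at most $\omega_k$ on each cell of level $k$. Put
\[
u_k=k^{-1/10},\qquad \alpha_k=\omega_k+u_k,
\]
and let $\F_k\subset\F$ be a finite $\alpha_k$-net. For a sample of pairs $(Z_j,Y_j)$, let $N_c$ be the number of points in $c$ and $\bar Y_c$ their mean reward (zero if $N_c=0$). The \emph{fit} at level $k$ is a minimizer of $\max_c|\bar Y_c-h(z_c)|$ over $h\in\F_k$. All ties are broken by fixed rules.

The functions under which it would be a mistake to trust $h\in\F$ are
\[
K_k(h)=\{g\in\F:\ \Delta_h(z)\le20\alpha_k\text{ and }\Delta_g(z)\ge50\alpha_k\text{ for some }z\}.
\]
A \emph{plan} for $h$ at level $k$ is a vector $(w_c)$ with $u_k\le w_c\le k^2$ such that
\begin{equation}\label{eq:plan}
\frac12\sum_c w_c\big(|h(z_c)-g(z_c)|-7\alpha_k\big)_+^2\ \ge\ 1+3u_k\qquad\text{for all }g\in K_k(h).
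\end{equation}
Plans exist. To see this, let $z=(x,i)$ witness $g\in K_k(h)$, and let $z'=(x,i')$ be optimal for $g$. Then $(g-h)(z')-(g-h)(z)\ge30\alpha_k$, so $|g-h|\ge15\alpha_k$ at $z$ or at $z'$. The cell of that point contributes at least $18w_c\alpha_k^2$ to \eqref{eq:plan}, and $18k^2\alpha_k^2\ge18$. Thus
\begin{equation}\label{eq:two}
\text{the inequality in \eqref{eq:plan} holds for $g$ if the cells of $z$ and $z'$ have weight $k^2$.}
\end{equation}
In particular $w\equiv k^2$ is a plan. The set of plans is compact.

The \emph{price} of a cell under $h$ is
\[
\phi_c=a_c\one\{a_c\ge\max(\delta,\sqrt{\alpha_k})\},\qquad a_c=\Delta_h(z_c)+12\alpha_k.
\]
Finally, a sample \emph{confirms} $(h,w)$ at level $k$ with weight $W$ if
\[
N_c\ge(1-u_k)Ww_c\quad\text{and}\quad|\bar Y_c-h(z_c)|\le6\alpha_k\qquad\text{for every cell }c.
\]

\subsection{Algorithms}\label{sec:alg}

\textbf{Strategy $\eta_*$ (unknown horizon, unknown delays).}
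Epoch $k\ge1$ consists of the rounds $n$ with $e^{(k-1)^2}\le\tau_n<e^{k^2}$. An epoch may be empty or infinite. If epoch $k$ is nonempty, let $n_k$ be its first round and put
\[
D_k=\{j:t_j<n_k\},\qquad W_{s,k}=\sum_{j\in D_k,\ j\text{ in epoch }s}\frac1{\tau_j},\qquad H_k=\sum_{s<k}W_{s,k}.
\]
Exploratory pulls are of two kinds, \emph{baseline} and \emph{planned}. By \emph{sample $(s,k)$} we mean the planned pulls of epoch $s$ that belong to $D_k$. Steps 1--4 are carried out at the start of each nonempty epoch $k$.

\begin{enumerate}[Step 1.]
\item \textbf{Estimate.} Let $h_k$ be the fit at level $k$ to the baseline pulls in $D_k$. Let $\hat P_k(B)$ be the fraction of $X_1,\ldots,X_{n_k-1}$ in $B$ (zero if $n_k=1$).
\item \textbf{Check.} Call $h_k$ \emph{certified} if the following holds for every $s\in[\sqrt k,k)$ with $W_{s,k}\ge s$: we have $\|h_s-h_k\|\le10\alpha_s$, and sample $(s,k)$ confirms $(h_s,w^s)$ at level $s$ with weight $W_{s,k}$.
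\item \textbf{Plan.} If $h_k$ is certified, let $w^k$ be a plan for $h_k$ that minimizes $\sum_cw_c\phi_c$. Otherwise let $w^k\equiv k^2$.
\item \textbf{Choose the function to exploit.} If $k=1$, or $H_k>k^3$, or epoch $k-1$ is empty, set $\theta_k=h_k$. In the remaining case, set $\theta_k=h_{k-1}$ if $h_{k-1}$ was certified. If it was not, let $\theta_k$ be the fit at level $k-1$ to sample $(k-1,k)$.
\item \textbf{Allocate.} In each round $n$ of the epoch, with $X_n\in B$, make a baseline pull or a planned pull of each arm $i$ with respective probabilities
\[
\frac{u_k}{2\ell\,\tau_n}\qquad\text{and}\qquad\min\Big\{\frac1{2\ell},\ \frac{w^k_{B\times\{i\}}}{\hat P_k(B)\,\tau_n}\Big\},
\]
where $1/0=\infty$. With the remaining probability, pull an arm that maximizes $\theta_k(X_n,\cdot)$.
\end{enumerate}

Step 5 uses a fresh uniform variable $U_n$, with baseline pulls assigned to fixed subintervals of $[0,1/2]$ and planned pulls to subintervals of $(1/2,1]$. Thus the baseline pulls do not depend on any reward. The one-epoch lag in Step 4 gives the extra exploration that follows a failed check time to produce data.

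\textbf{Strategy $\eta^N$ (known horizon $N$).}
This strategy is meant for the \emph{pure loss} model, in which $t_j=j$ with probability $p_j$ and $t_j=\infty$ otherwise, independently. Here $p_j$ is nonincreasing and $q(n)=\sum_{j\le n}p_j\to\infty$. Extend $q$ linearly between integers and let $Q=q^{-1}$. Then $Q$ is increasing and convex, with $Q(0)=0$. The strategy knows $q$ and $P_X$, and takes $\lambda=P_X$.

Put $L=\log N$. Use the largest level $k\le L^{1/10}$ such that
\begin{equation}\label{eq:level}
Q(k^4L)\le e^{L/k^2}.
\end{equation}
If $q(n)/\log n\to\infty$, then $\log Q(s)=o(s)$, and so $k\to\infty$ with $N$. For small $N$ the strategy is arbitrary.

\begin{enumerate}[Step 1.]
\item \textbf{Estimate.} While $q(j)\le u_kL$, pull arms uniformly at random. Let $h$ be the fit.
\item \textbf{Plan.} Choose a plan $w$ for $h$ that minimizes
\[
\Psi_h(w)=\sum_BP_X(B)\int_0^AQ\Big(u_kL+\frac{L}{P_X(B)}\sum_{i:\ \phi_{B\times\{i\}}>t}w_{B\times\{i\}}\Big)\,dt.
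\]
\item \textbf{Explore the worst arms first.} In each bin $B$, order the arms by decreasing price. Starting at $u_kL$, give them consecutive windows $(s,s']$ of lengths $Lw_{B\times\{i\}}/P_X(B)$. For large $k$ all windows end before $k^3L$. While $q(j)\le k^3L$, pull the arm whose window in the bin of $X_j$ contains $q(j)$. If there is none, maximize $h(X_j,\cdot)$.
\item \textbf{Check and commit.} If the observed pulls in the windows confirm $(h,w)$ with weight $L$, maximize $h$ from then on. Otherwise pull uniformly while $q(j)\le k^4L$, and afterwards maximize the fit to this last sample.
\end{enumerate}

\section{Optimality of the proposed strategies}

If $S$ is empty the regret is zero, so we suppose that it is not.

\begin{assumption}\label{ass:gap}
$\delta_f:=\inf_{z\in S}\Delta_f(z)>0$.
\end{assumption}

For $\delta>0$ this holds for every $f$, however often the best arm changes. For $\delta=0$ it says that the inferior arms are separated from the best ones. In both cases $S=\{\Delta_f\ge\delta_f\}$ is compact.

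\begin{definition}
The set $\Alt(f)$ of \emph{alternatives} consists of the $g\in\F$ that agree with $f$ outside $S$ and satisfy $g(x,i)\ge f^*(x)$ for some $(x,i)\in S$. An alternative is \emph{strict} if this inequality is strict somewhere. A finite measure $\mu$ on $S$ is \emph{feasible} if $\frac12\int(f-g)^2d\mu\ge1$ for all $g\in\Alt(f)$. The Graves--Lai constant is
\[
C(f)=\inf\Big\{\int\Delta_f\,d\mu:\ \mu\text{ feasible}\Big\}.
\]
\end{definition}

Let $\bar P$ be the product of $P_X$ and counting measure, restricted to $S$. The function $g\mapsto\int(f-g)^2d\bar P$ is continuous and positive on the compact set $\Alt(f)$. Hence $v_f\bar P$ is feasible for some constant $v_f>0$, and $C(f)<\infty$.

\subsection{Arbitrary delays}

\begin{theorem}\label{thm:upper}
Let $f\in\F$ satisfy Assumption~\ref{ass:gap}. There is a function $e_f(\tau)\to0$ as $\tau\to\infty$ such that, for every deterministic sequence $(t_j)$ and every $n$, strategy $\eta_*$ satisfies
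\begin{equation}\label{eq:main}
r_n(f)\le\frac{C(f)+e_f(\tau_n)}{\tau_n}.
\end{equation}
Moreover, for each $\rho>0$ there is $\kappa_\rho<\infty$ such that, for all $g\in\F$, all $(t_j)$ and all $n$,
\begin{equation}\label{eq:good}
P_g\big(\Delta_g(Z_n)\ge\rho\big)\le\kappa_\rho\,\frac{\log^2(2\tau_n)}{\tau_n}.
\end{equation}
\end{theorem}

By conditioning, the theorem applies to random delays with any dependence among themselves. The difficulty is that $\tau_n$ can jump by an arbitrary amount. The strategy must then be much more accurate at once, although the new data were collected under an old estimate.

We need four lemmas. The first three are proved in Appendix~\ref{app:tools}. Call a sample \emph{nonadaptive} if it comes from finitely many rounds whose designs are independent of each other and jointly independent of the errors. The design of a round records whether it is included and, if so, the value of $Z_j$. Call such a sample \emph{accurate} at level $k$ if
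\[
N_c\ge(1-u_k/2)\E N_c\quad\text{and}\quad|\bar Y_c-f(z_c)|\le\alpha_k\qquad\text{for every cell }c.
\]

\begin{lemma}\label{lem:fit}
A nonadaptive sample with $\min_c\E N_c\ge v>0$ is accurate with probability at least $1-3M_k\exp(-vu_k^2/8)$. The fit $h$ to an accurate sample satisfies $\|h-f\|\le5\alpha_k$.
\end{lemma}

\begin{lemma}\label{lem:test}
Let $u_k\le1/3$, let $w$ be a plan for $h$, and suppose that $f\in K_k(h)$. Then a nonadaptive sample confirms $(h,w)$ with weight $W$ with probability at most $e^{-(1+u_k)W}$.
\end{lemma}

\begin{lemma}\label{lem:plan}
Let $f$ satisfy Assumption~\ref{ass:gap}, and fix $\eps,b>0$. The following hold for all large $k$, all $h\in\F$ with $\|h-f\|\le5\alpha_k$, and all feasible $\mu$ with $\mu(S)\le b$.
\begin{enumerate}[(a)]
\item For $z\in c$ we have $\Delta_f(z)\one\{z\in S\}\le\phi_c\le\Delta_f(z)+24\alpha_k$.
\item The vector with $w_c=k^2$ if $\phi_c=0$, and $w_c=u_k+(1+\eps)\mu(c)$ otherwise, is a plan for $h$.
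\end{enumerate}
\end{lemma}

The next lemma is where the choice of clock matters. It says that either the arrived rewards contain a large surplus of exploration, or all but the earliest epochs have delivered nearly their full share.

\begin{lemma}\label{lem:clock}
For any $(t_j)$ and any nonempty epoch $k$, we have $H_k\ge(k-1)^2$. Suppose also that $H_k\le k^3$ and that $k$ exceeds an absolute constant. Then all epochs in $[k^{1/3},k]$ are nonempty, and
\[
W_{s,m}\ge2s-4\log k\ge s\qquad\text{whenever }k^{1/3}\le s<m\le k.
\]
\end{lemma}

\begin{proof}
List the rewards in order of arrival. If the $r$th comes from round $j$, every reward counted in $\tau_j$ precedes it, so $\tau_j\le r$. Each $D_m$ is an initial segment of the list, of length $\tau_{n_m}-1$. Hence
\[
H_k\ge\sum_{r<\tau_{n_k}}\frac1r\ge\log\tau_{n_k}\ge(k-1)^2.
\]
Now let $H_k\le k^3$, and let $m\in(s,k]$ be a nonempty epoch. Since $\tau_{n_m}\ge e^{s^2}$, all ranks $r<e^{s^2}$ occur in $D_m$. These rewards come from epochs at most $s$. A reward from an epoch before $s$ contributes more than $e^{-(s-1)^2}$ to $H_k$, so there are at most $k^3e^{(s-1)^2}$ of those. Therefore
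\[
W_{s,m}\ge\sum_{k^3e^{(s-1)^2}<r<e^{s^2}}\frac1r\ge\log\frac{e^{s^2}}{2k^3e^{(s-1)^2}}\ge2s-4\log k.
\]
For large $k$ this is at least $s$. The case $m=k$ shows that epoch $s$ is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $(t_j)$. The epochs and the numbers $W_{s,k}$ and $H_k$ are then deterministic. Let round $n$ lie in epoch $k$. Since $\tau_n<e^{k^2}$, it is enough to consider large $k$. No threshold below depends on $(t_j)$ or $n$, and parts (i)--(iii) are uniform over all $f\in\F$.

Let $\G_s$ be the $\sigma$-field generated by $(X_j,U_j,\xi_j)$ for $j<n_s$. The outcomes of Steps 1--4 in epoch $s$ are $\G_s$-measurable. Given $\G_s$, each sample $(s,m)$ is nonadaptive. The baseline samples are nonadaptive unconditionally.

\emph{(i) The estimates.} In a nonempty epoch $s$, the baseline sample has expected cell counts at least $\underline c\,u_sH_s/(2M_s)$. Lemmas~\ref{lem:fit} and \ref{lem:clock} give, for large $s$,
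\begin{equation}\label{eq:est}
P(\|h_s-f\|>5\alpha_s)\le\exp(-H_s/\sqrt s)\le e^{-s}.
\end{equation}
Let $\Gamma_s$ be the event that $|\hat P_s(B)/P_X(B)-1|\le u_s/2$ for all bins. Since $n_s\ge\tau_{n_s}\ge e^{(s-1)^2}$, Hoeffding's inequality gives $P(\Gamma_s^c)\le\exp(-e^s)$ for large $s$. On $\Gamma_s$, for large $s$, the cap $1/(2\ell)$ in Step 5 is inactive, and sample $(s,m)$ has
\begin{equation}\label{eq:count}
\E(N_c\mid\G_s)\ge(1-u_s/2)\,W_{s,m}w_c^s.
\end{equation}

\emph{(ii) The check rarely fails.} Suppose that $\|h_k-f\|\le5\alpha_k$. Suppose also that, for each $s$ examined in Step 2, we have $\|h_s-f\|\le5\alpha_s$, the event $\Gamma_s$ holds, and sample $(s,k)$ is accurate given $\G_s$. Then $h_k$ is certified, by \eqref{eq:count} and the triangle inequality. For these $s$ the right side of \eqref{eq:count} is at least $su_s/2$, so the probability of inaccuracy is at most $3M_s\exp(-s^{7/10}/16)$. Summing over $s\ge\sqrt k$ gives
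\begin{equation}\label{eq:alarm}
P\big(h_k\text{ is not certified, or }\|h_k-f\|>5\alpha_k\big)\le\exp(-k^{1/4}).
\end{equation}

\emph{(iii) Exploitation is rarely wrong.} Fix $\rho>0$. Call $\theta$ \emph{$\rho$-wrong} if $\Delta_\theta(z)=0$ and $\Delta_f(z)\ge\rho$ for some $z$. This implies $\|\theta-f\|\ge\rho/2$. We claim that, for large $k$,
\begin{equation}\label{eq:wrong}
P(\theta_k\text{ is $\rho$-wrong})\le2e^{-k^2-k}\le2e^{-k}/\tau_n.
\end{equation}
If $H_k>k^3$, then $\theta_k=h_k$ and \eqref{eq:est} gives the bound $\exp(-k^{5/2})$. So let $H_k\le k^3$ and put $m=k-1$. By Lemma~\ref{lem:clock}, epoch $m$ is nonempty and $W_{m,k}\ge m$.

If $h_m$ is not certified, then $w^m\equiv m^2$. On $\Gamma_m$ the expected counts in sample $(m,k)$ are then at least $m^3/2$. By Lemma~\ref{lem:fit}, this case contributes at most
\[
\exp(-e^m)+3M_m\exp(-m^{14/5}/16)\le e^{-k^2-k}.
\]

Suppose instead that $h_m=\theta_k$ is certified and is $\rho$-wrong at $z$. By Lemma~\ref{lem:clock}, every $s\in[\sqrt m,m)$ was examined when $h_m$ was certified. For each such $s$ we have $\Delta_{h_s}(z)\le20\alpha_s$, and $\rho\ge50\alpha_s$ when $k$ is large. Hence all the events
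\[
E_s=\{f\in K_s(h_s),\text{ and sample $(s,m)$ confirms $(h_s,w^s)$ with weight }W_{s,m}\}
\]
occur. We have $E_s\in\G_{s+1}$, and Lemma~\ref{lem:test} gives $P(E_s\mid\G_s)\le e^{-(1+u_k)W_{s,m}}$. Therefore
\[
P\Big(\bigcap_sE_s\Big)\le\exp\Big(-(1+u_k)\sum_{\sqrt m\le s<m}(2s-4\log k)\Big)
=\exp\big(-k^2-k^{19/10}+O(k\log k)\big).
\]
This proves \eqref{eq:wrong}.

\emph{(iv) The regret in round $n$.} The pair $(X_n,U_n)$ is independent of $\G_k$. On $\Gamma_k$, the conditional probability of exploring is at most $(1+2M_kk^2)/\tau_n$. Together with \eqref{eq:wrong} and $P(\Gamma_k^c)=o(1/\tau_n)$, this gives \eqref{eq:good}.

For \eqref{eq:main}, take $\rho=\delta_f$ in \eqref{eq:wrong}. Exploitation, baseline pulls and the event $\Gamma_k^c$ each contribute $o(1/\tau_n)$. Planned pulls on the event in \eqref{eq:alarm} contribute at most a further $2AM_kk^2\exp(-k^{1/4})/\tau_n=o(1/\tau_n)$. In the remaining case, by Lemma~\ref{lem:plan}(a), planned pulls have conditional regret at most
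\[
\frac{1}{(1-u_k/2)\,\tau_n}\sum_cw_c^k\phi_c.
\]
Fix $\eps>0$ and a feasible $\mu$. Comparing $w^k$ with the plan of Lemma~\ref{lem:plan}(b), we get
\[
\sum_cw_c^k\phi_c\le u_kM_k(A+12\alpha_k)+(1+\eps)\int(\Delta_f+24\alpha_k)\,d\mu.
\]
The right side tends to $(1+\eps)\int\Delta_f\,d\mu$. As $\eps$ and $\mu$ are arbitrary, \eqref{eq:main} follows.
\end{proof}

We now turn to the delay condition of \citet{AY2}.

\begin{corollary}\label{cor:q}
Let the $t_j$ be independent, with $\sum_{j\le n}P(t_j\le n)\ge(1-o(1))q(n)$ for a positive sequence $q(n)\to\infty$. Under Assumption~\ref{ass:gap}, strategy $\eta_*$ satisfies
\[
R_n(f)\le(C(f)+o(1))\,G_n,\qquad G_n=\sum_{j\le n}\frac1{q(j)}.
\]
\end{corollary}

\begin{proof}
The variable $\tau_{n+1}-1$ is a sum of independent indicators, with mean $m_n\ge(1-o(1))q(n)$. Hence
\[
\E(1/\tau_{n+1})=\int_0^1\E\, y^{\tau_{n+1}-1}\,dy\le\int_0^1e^{-m_n(1-y)}\,dy\le1/m_n.
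\]
By Chernoff's inequality, $P(\tau_{n+1}\le m_n/2)\le e^{-m_n/8}$. Thus \eqref{eq:main} gives $r_{n+1}(f)\le(C(f)+o(1))/q(n)$. Now sum, noting that $G_n\to\infty$ because $m_n\le n$.
\end{proof}

\subsection{A matching lower bound for every rate of feedback}

The lower bounds use two more assumptions.

\begin{assumption}\label{ass:regular}
The strict alternatives are dense in $\Alt(f)$.
\end{assumption}

This excludes ties that cannot be broken within $\F$. If $\F$ is a H\"older ball, then for any given $f$ and $\delta$ it holds for all but countably many radii; see Appendix~\ref{app:lower}.

\begin{assumption}\label{ass:loss}
The $t_j$ are independent, $p_j=P(t_j<\infty)$ is nonincreasing, and $q(n)=\sum_{j\le n}p_j\to\infty$.
\end{assumption}

Every concave unbounded sequence with $q(0)=0$ and increments in $(0,1]$ arises in this way. The corresponding pure loss model also satisfies the condition of Corollary~\ref{cor:q}.

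Call a strategy \emph{uniformly good} if
\[
\E_gT_n(g,\rho)\le n\,q(n)^{-1+o(1)}\qquad\text{for all }g\in\F\text{ and }\rho>0.
\]
For $q(n)=n$ and no covariates this is the definition of \citet{LR}. Since $q(j)\ge\max\{p_1,jq(n)/n\}$ for $j\le n$, we have $G_n=O(n\log q(n)/q(n))$. So any strategy with $\E_gT_n(g,\rho)\le G_n\,q(n)^{o(1)}$ for all $g$ and $\rho$ is uniformly good. By \eqref{eq:good} and Chernoff's inequality, this includes $\eta_*$ whenever the condition of Corollary~\ref{cor:q} holds.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass:gap}--\ref{ass:loss}, every uniformly good strategy, even one that knows $P_X$ and the law of the delays, satisfies
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac{\sum_{j\le n}p_jr_j(f)}{\log q(n)}\ge C(f)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{R_n(f)}{G_n}\ge C(f).
\end{equation}
In particular, in every pure loss model the smallest value of $\limsup_n R_n(f)/G_n$ among uniformly good strategies is $C(f)$, and $\eta_*$ attains it.
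\end{theorem}

Say that $g$ and $g'$ \emph{conflict} if at some $x$ they have no optimal arm in common. Let $\nu_n$ be the measure $\sum_{j\le n}p_jP_f(Z_j\in\cdot\,)$ restricted to $S$. The following form of the classical change of measure is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:info}
Let Assumption~\ref{ass:loss} hold, and let $L_n\to\infty$ with $L_n\le\log n$. Consider strategies, possibly depending on $n$, such that $\E_gT_n(g,\rho)\le ne^{-(1-o(1))L_n}$ for all $g\in\F$ and $\rho>0$.
\begin{enumerate}[(a)]
\item If $g,g'\in\F$ conflict, then $\frac12\sum_{j\le n}p_j\E_g(g-g')^2(Z_j)\ge(1-o(1))L_n$.
\item Let $f$ satisfy Assumptions~\ref{ass:gap} and \ref{ass:regular}, and fix $\eps\in(0,1)$ and $b\ge0$. For all large $n$, either $\nu_n(S)>bL_n$ or $\nu_n/((1-\eps)L_n)$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
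Apply Lemma~\ref{lem:info}(b) with $L_n=\log q(n)$ and $b=C(f)/\delta_f$. In either case,
\[
\sum_{j\le n}p_jr_j(f)=\int\Delta_f\,d\nu_n\ge(1-\eps)C(f)\log q(n).
\]
This proves the first inequality. For the second, suppose that $R_n(f)\le\beta G_n+\kappa$ for all $n$, with $\beta,\kappa\ge0$. Since $p_j$ is nonincreasing, summation by parts gives
\[
\sum_{j\le n}p_jr_j(f)=\sum_{j<n}(p_j-p_{j+1})R_j(f)+p_nR_n(f)\le\beta\sum_{j\le n}\frac{p_j}{q(j)}+\kappa.
\]
The last sum is at most $1+\log(q(n)/p_1)$. Hence $\beta\ge C(f)$. The final assertion follows from Corollary~\ref{cor:q}.
\end{proof}

As a special case, let the delays $t_j-j$ be i.i.d.\ and finite with probability $p>0$. Then Corollary~\ref{cor:q} and Theorem~\ref{thm:lower} both apply with $q(n)=pn$. Strategy $\eta_*$ therefore has the optimal regret $(C(f)/p+o(1))\log n$, with no moment condition on the delays and no knowledge of their law.

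\subsection{Known horizon}

For a density $v$ with respect to $\bar P$, put
\[
\bar v(x,t)=\sum_iv(x,i)\one\{(x,i)\in S,\ \Delta_f(x,i)>t\}.
\]
With $Q=q^{-1}$ as before, define
\begin{equation}\label{eq:V}
V_f(s)=\inf\Big\{\int_\X\int_0^AQ\big(s\,\bar v(x,t)\big)\,dt\,P_X(dx):\ v\bar P\text{ is feasible}\Big\}.
\end{equation}
The integrand is the least number of rounds that must be set aside, at covariate $x$, for the arms with gap above $t$. Call a sequence of strategies, one for each horizon $N$, \emph{subpolynomial} if $\E_gT_N(g,\rho)\le N^{o(1)}$ for all $g\in\F$ and $\rho>0$.

\begin{theorem}\label{thm:horizon}
Consider a pure loss model satisfying Assumption~\ref{ass:loss}.
\begin{enumerate}[(a)]
\item If $q(n)/\log n\to\infty$, then $(\eta^N)$ is subpolynomial. For every $f$ with $\Alt(f)\ne\emptyset$ that satisfies Assumption~\ref{ass:gap}, and every $\eps>0$, it has
\[
R_N(f)\le V_f\big((1+\eps)\log N\big)\qquad\text{for all large }N.
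\]
\item Under Assumptions~\ref{ass:gap} and \ref{ass:regular}, for every $\eps\in(0,1)$, every subpolynomial sequence has
\[
R_N(f)\ge V_f\big((1-\eps)\log N\big)\qquad\text{for all large }N.
\]
\item If $\F$ is convex and contains a conflicting pair, then a subpolynomial sequence exists only if $q(n)/\log n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:horizon}.
\end{proof}

Suppose that $q(n)\sim n^\gamma$ with $0<\gamma\le1$. Then $|Q(y)-y^{1/\gamma}|\le\eps y^{1/\gamma}+O_\eps(1)$ uniformly in $y\ge0$. For $f$ as in (a) and (b), the optimal regret is therefore
\[
R_N(f)\sim C_\gamma(f)(\log N)^{1/\gamma},\qquad
C_\gamma(f)=\inf_{v\bar P\text{ feasible}}\int_\X\int_0^A\bar v(x,t)^{1/\gamma}\,dt\,P_X(dx).
\]
For $\gamma<1$, the corresponding value without knowledge of the horizon is $C(f)N^{1-\gamma}/(1-\gamma)$.

\subsection{Strategy $\eta_*$ versus Strategy $\eta^N$}

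A strategy with no horizon can never stop collecting evidence. By the first inequality in \eqref{eq:lower} it must keep buying observations, and in round $n$ each one costs about $1/p_n$ inferior pulls. A strategy with a horizon can buy all that it needs at the early prices. The two examples below have $\delta=0$. In both, Assumption~\ref{ass:regular} holds because an inferior arm can be raised by a small constant and truncated at $A$.

\textbf{Illustration 1.} Let $\X$ be a single point, $\F=[0,A]^\ell$ and $f^*<A$. Let $\Delta_1\ge\cdots\ge\Delta_m>0$ be the positive gaps, and put $\Delta_{m+1}=0$. A measure is feasible exactly when it gives mass at least $2/\Delta_i^2$ to the arm with gap $\Delta_i$. Hence
\[
C(f)=\sum_{i\le m}\frac2{\Delta_i},\qquad
V_f(s)=\sum_{r\le m}(\Delta_r-\Delta_{r+1})\,Q\Big(s\sum_{i\le r}\frac2{\Delta_i^2}\Big).
\]
With $m=1$ and $q(n)=\sqrt n$ these give the values stated in the introduction.

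Now let $q(n)\sim(\log n)^\beta$ with $\beta>1$. Without a horizon the optimal regret is $C(f)N/(\log N)^\beta$. With a horizon it satisfies
\[
\log R_N(f)\sim\Big(\log N\sum_{i\le m}\frac2{\Delta_i^2}\Big)^{1/\beta}.
\]
The sum of inverse gaps has been replaced by the sum of inverse squared gaps, which is familiar from best arm identification. \citet{AY2} point out that regret and identification are different goals. With very scarce feedback and a known horizon, the same sum governs both.

\textbf{Illustration 2.} Let $\X=(\mathbb R/\mathbb Z)^d$ with the maximum metric and uniform covariates. Take two arms, each $\Lambda$-Lipschitz with values in $[0,A]$. Suppose that the true means are constants below $A$, with gap $\Delta\le\Lambda/2$.

Every alternative raises the inferior arm by at least a cone $(\Delta-\Lambda\operatorname{dist}(x,\cdot))_+$ on the support of that cone, and every such cone gives an alternative. Half the integral of the squared cone is $1/v_0$, where
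\[
v_0=\frac{(d+1)(d+2)}{\Delta^2}\Big(\frac{\Lambda}{2\Delta}\Big)^d.
\]
Averaging over $x$ shows that a feasible measure has mass at least $v_0$, and the constant density $v_0$ is feasible. So $C(f)=\Delta v_0$ and, by Jensen's inequality, $V_f(s)=\Delta\,Q(sv_0)$. For $d=1$ and $q(n)=\sqrt n$, the optimal regret is $6\Lambda\sqrt N/\Delta^2$ without a horizon and $9\Lambda^2(\log N)^2/\Delta^5$ with one.

\section{Conclusion}

If one knows only a concave lower bound on the growth of the feedback, and there is no horizon, exploration should be indexed by the number of observed rewards. One strategy of this kind attains the optimal constant for all such bounds at once, and its guarantee holds round by round for every delay sequence. If the horizon and the loss probabilities are known, it is optimal to explore at the start, beginning with the worst arms, and the saving can be exponential.

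Some limitations remain. The results are asymptotic, and the tuning sequences were chosen to simplify the proofs. For the ordinary regret we need separated arms; when mean reward functions cross, our constants describe the regret above a tolerance. Theorem~\ref{thm:lower} is sharp when the missing rewards are lost, and a strategy that knows they are merely late may do better than \eqref{eq:main}. Finally, we have not determined the optimal regret for a known horizon when $q(n)=O(\log n)$.

\appendix
\section{Appendix}

This appendix proves Lemmas~\ref{lem:fit}--\ref{lem:plan}, Lemma~\ref{lem:info} and Theorem~\ref{thm:horizon}.

\subsection{Proofs for histograms, plans and tests}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Each $N_c$ is a sum of independent indicators. By Chernoff's inequality, it falls below $(1-u_k/2)\E N_c$ with probability at most $\exp(-vu_k^2/8)$. Otherwise $N_c\ge v/2$. Given such a design, the mean error in $c$ exceeds $u_k$ in absolute value with probability at most $2\exp(-vu_k^2/4)$. The bias is at most $\omega_k$, so a union bound proves the first claim.

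For an accurate sample, some member of $\F_k$ has $\max_c|\bar Y_c-h(z_c)|\le2\alpha_k$, and hence so does the fit. The fit is thus within $3\alpha_k$ of $f$ at each $z_c$, and within $3\alpha_k+2\omega_k\le5\alpha_k$ everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Condition on a design with $N_c\ge(1-u_k)Ww_c$ for all $c$, since no other design can confirm. Put $d_c=(|h(z_c)-f(z_c)|-7\alpha_k)_+$. If $d_c>0$, confirmation requires the mean error in $c$, multiplied by the sign of $h(z_c)-f(z_c)$, to be at least $d_c$. This has probability at most $\exp(-N_cd_c^2/2)$, and the cells are independent. By \eqref{eq:plan}, the product is at most
\[
\exp\big(-(1-u_k)(1+3u_k)W\big)\le\exp\big(-(1+u_k)W\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
For $z\in c$ we have $|\Delta_h(z_c)-\Delta_f(z)|\le10\alpha_k+2\omega_k$. Hence
\begin{equation}\label{eq:price}
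\Delta_f(z)\le a_c\le\Delta_f(z)+24\alpha_k.
\end{equation}
For large $k$ we have $\delta_f\ge\max(\delta,\sqrt{\alpha_k})$, and (a) follows.

In (b), the bounds $u_k\le w_c\le k^2$ and $w_c\ge(1+\eps)\mu(c)$ hold for all cells when $k$ is large. Suppose that \eqref{eq:plan} fails along a sequence $k\to\infty$, for some $h^{(k)}$, $\mu_k$ and $g_k\in K_k(h^{(k)})$. Let $z_k=(x_k,i)$ and $z_k'=(x_k,i')$ be as in \eqref{eq:two}. Passing to a subsequence, we may assume that $i$ and $i'$ are fixed, that $x_k\to x$, and that $g_k\to g\in\F$ uniformly. The limit points $z=(x,i)$ and $z'=(x,i')$ satisfy $\Delta_f(z)=0$ and $g(z')\ge g(z)$.

Observe that if $y_k\to y\notin S$, then the cell of $y_k$ eventually has price zero, and hence weight $k^2$. For $\delta>0$, this follows from \eqref{eq:price} and $\Delta_f(y)<\delta$. For $\delta=0$, Assumption~\ref{ass:gap} gives $\Delta_f(y_k)=0$ eventually, and then $a_c\le24\alpha_k<\sqrt{\alpha_k}$.

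If $g(y)\ne f(y)$ for some $y\notin S$, the term of the cell of $y$ in \eqref{eq:plan} tends to infinity. So $g=f$ outside $S$. In particular, $g(z')\ge g(z)=f^*(x)$. If $z'\notin S$, the cells of $z_k$ and $z_k'$ both have weight $k^2$ eventually, which contradicts \eqref{eq:two}. Hence $z'\in S$ and $g\in\Alt(f)$.

The step function that equals $(|h^{(k)}(z_c)-g_k(z_c)|-7\alpha_k)_+^2$ on $c$ converges uniformly to $(f-g)^2$. As $\mu_k(S)\le b$, the left side of \eqref{eq:plan} is at least
\[
\frac{1+\eps}2\int(f-g)^2d\mu_k-o(1)\ge1+\eps-o(1).
\]
This exceeds $1+3u_k$ for large $k$, a contradiction.
\end{proof}

\subsection{The change of measure}\label{app:lower}

We use the Bretagnolle--Huber inequality \citep[Theorem 14.2]{LS20}. It states that $P(D^c)+P'(D)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any probability measures $P,P'$ and any event $D$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
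(a) By continuity, there are $\rho>0$ and a nonempty open set $O\subset\X$ such that $\max\{\Delta_g(y,i),\Delta_{g'}(y,i)\}\ge\rho$ for all $y\in O$ and all $i$. Put $\pi=P_X(O)>0$. Then
\[
T_n(g,\rho)+T_n(g',\rho)\ge\#\{j\le n:X_j\in O\},
\]
and the right side is at least $\pi n/2$ except with probability $e^{-\pi n/8}$. Let $D=\{T_n(g,\rho)<\pi n/4\}$. By Markov's inequality,
\[
P_g(D^c)+P_{g'}(D)\le\frac{4}{\pi n}\big(\E_gT_n(g,\rho)+\E_{g'}T_n(g',\rho)\big)+e^{-\pi n/8}\le e^{-(1-o(1))L_n}.
\]
The event $D$ is determined by the arrival times, the covariates, the random numbers of the strategy and the rewards with $t_j<n$. By the chain rule, the divergence between the two laws of these variables is
\[
\frac12\sum_{j\le n}\E_g\big[\one\{t_j<n\}(g-g')^2(Z_j)\big]\le\frac12\sum_{j\le n}p_j\E_g(g-g')^2(Z_j).
\]
Here we used that $t_j$ is independent of $Z_j$. The Bretagnolle--Huber inequality gives (a).

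(b) A strict alternative $g$ conflicts with $f$. Indeed, at a point where $g^*(x)>f^*(x)$, the arms that are optimal for $f$ lie outside $S$ and keep the value $f^*(x)$ under $g$. Since $g=f$ outside $S$, part (a) gives $\frac12\int(f-g)^2d\nu_n\ge(1-o(1))L_n$.

If $\nu_n(S)\le bL_n$, the map $g\mapsto(2L_n)^{-1}\int(f-g)^2d\nu_n$ is $Ab$-Lipschitz on $\F$. By compactness and Assumption~\ref{ass:regular}, $\Alt(f)$ has a finite net of radius $\eps/(2Ab+1)$ that consists of strict alternatives. For large $n$ the map is at least $1-\eps/2$ on the net, and hence at least $1-\eps$ on $\Alt(f)$.
\end{proof}

We also justify the remark after Assumption~\ref{ass:regular}. Let $\Alt_R$ be the set of alternatives when $\F$ is the H\"older ball of radius $R$, where $R$ exceeds the norm of $f$. If $g\in\Alt_{R'}$ with $R'<R$, then $f+(1+\eps)(g-f)$ is a strict member of $\Alt_R$ for all small $\eps>0$. It is therefore enough that $\bigcup_{R'<R}\Alt_{R'}$ be dense in $\Alt_R$. This holds at every common continuity point of the monotone functions $R\mapsto\min\{1,\operatorname{dist}(h,\Alt_R)\}$, where $h$ ranges over a countable dense set of continuous functions. Only countably many radii are excluded.

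\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

Write $L=\log N$, and let $J_s(v)$ be the double integral in \eqref{eq:V}. By convexity, $Q(ay)\ge aQ(y)$ for $a\ge1$. Also $\bar v(x,t)$ does not depend on $t$ for $t<\delta_f$. Jensen's inequality and the feasibility of $v_f\bar P$ give
\begin{equation}\label{eq:Vbounds}
J_s(v)\ge\delta_f\,Q\Big(s\int v\,d\bar P\Big),\qquad V_f(s)\le A\,Q(s\ell v_f).
\end{equation}

\begin{proof}[Proof of (a)]
Take $N$ large. Each sample used by $\eta^N$ is nonadaptive given the preceding steps. The sum of $p_j$ over the rounds with $q(j)\in(s,s']$ is at least $s'-s-1$. So the expected cell counts are at least $(u_kL-1)/M_k$ in Step 1, and at least $Lw_c-1\ge(1-u_k/2)Lw_c$ in Step 3.

By Lemma~\ref{lem:fit} and $k\le L^{1/10}$, both samples are accurate except with probability $e^{-L/k}$. In that case $\|h-f\|\le5\alpha_k$ and the check in Step 4 succeeds. If the additional sample in Step 4 is taken, its expected counts are at least $((k^4-k^3)L-1)/M_k$. It is then inaccurate with probability at most $1/N$.

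Fix $\rho>0$, and take $N$ so large that $50\alpha_k\le\rho$. If $h$ is $\rho$-wrong, then $f\in K_k(h)$, and by Lemma~\ref{lem:test} the check succeeds with probability at most $1/N$. So the function that is finally exploited is $\rho$-wrong with probability at most $2/N$. By \eqref{eq:level}, all exploration ends within $e^{L/k^2}$ rounds. Hence $\E_fT_N(f,\rho)\le e^{L/k^2}+2$ for every $f\in\F$, and $(\eta^N)$ is subpolynomial.

Now let Assumption~\ref{ass:gap} hold, and suppose that $\|h-f\|\le5\alpha_k$. An arm that maximizes $h$ has gap at most $10\alpha_k<\delta_f$, so it causes no regret. By Lemma~\ref{lem:plan}(a) and the order of the windows, a round $j$ in Step 1 or Step 3 has conditional regret at most
\[
\sum_BP_X(B)\int_0^A\one\Big\{q(j)\le u_kL+\frac L{P_X(B)}\sum_{i:\ \phi_{B\times\{i\}}>t}w_{B\times\{i\}}\Big\}\,dt.
\]
The sum of these bounds over $j$ is at most $\Psi_h(w)$. In the first $Q(k^4L)$ rounds, inaccurate samples add at most $Ae^{L/k^2-L/k}\le A$. The later rounds add at most $2A$, by the previous paragraph with $\rho=\delta_f$. Thus
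\begin{equation}\label{eq:RN}
R_N(f)\le3A+\max_{h\in\F_k:\ \|h-f\|\le5\alpha_k}\ \min_{w\text{ a plan for }h}\Psi_h(w).
\end{equation}

Put $s=(1+2\eps)L$. Since $\Alt(f)\ne\emptyset$, every feasible measure has mass at least $2/A^2$. By \eqref{eq:Vbounds},
\begin{equation}\label{eq:Vlow}
V_f(s)\ge\delta_f\,Q(2s/A^2)\to\infty.
\end{equation}
Choose a feasible $\mu=v\bar P$ with $J_s(v)\le V_f(s)+1$. By \eqref{eq:Vbounds}, its mass is at most $2A\ell v_f/\delta_f$ for large $N$. So Lemma~\ref{lem:plan}(b) provides a plan $w$ for each $h$ in \eqref{eq:RN}.

If $\phi_c>t\ge0$, then $\Delta_f>t-24\alpha_k$ on $c$. For this plan, the argument of $Q$ in $\Psi_h(w)$ is therefore at most
\[
\beta_kL+(1+\eps)L\,\E\big[\bar v(X,t-24\alpha_k)\mid X\in B\big],\qquad\beta_k=u_k(1+M_k)\to0.
\]
Let $\sigma=(1+\eps)/(1+2\eps)<1$. Convexity of $Q$ and Jensen's inequality give
\begin{align*}
\Psi_h(w)&\le A\,Q\Big(\frac{\beta_kL}{1-\sigma}\Big)+\sigma\int_\X\int_0^AQ\big(s\,\bar v(x,t-24\alpha_k)\big)\,dt\,P_X(dx)\\
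&\le A\,Q\Big(\frac{\beta_kL}{1-\sigma}\Big)+\sigma\Big(1+\frac{24\alpha_k}{\delta_f}\Big)J_s(v).
\end{align*}
The second line uses that $\bar v(x,t)$ is constant for $t<\delta_f$. By \eqref{eq:Vlow} and convexity, the first term is $o(V_f(s))$. Hence $R_N(f)\le(\sigma+o(1))V_f(s)\le V_f(s)$ for large $N$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Let $v(x,i)=\sum_{j\le N}p_jP_f(I_j=i\mid X_j=x)$, which is the density of $\nu_N$. Put
\[
b_j(x,t)=P_f\big(Z_j\in S,\ \Delta_f(Z_j)>t\mid X_j=x\big)\in[0,1].
\]
Since $p_j$ is nonincreasing, $\bar v(x,t)=\sum_jp_jb_j(x,t)\le q\big(\sum_jb_j(x,t)\big)$. Therefore
\[
R_N(f)=\int_\X\int_0^A\sum_{j\le N}b_j(x,t)\,dt\,P_X(dx)\ge J_1(v).
\]
Apply Lemma~\ref{lem:info}(b) with $L_N=L$ and $b=A\ell v_f/\delta_f$. If $\nu_N/((1-\eps)L)$ is feasible, then $J_1(v)\ge V_f((1-\eps)L)$ by definition. Otherwise $\nu_N(S)>bL$, and \eqref{eq:Vbounds} gives
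\[
J_1(v)\ge\delta_f\,Q(bL)\ge A\,Q(\ell v_fL)\ge V_f(L)\ge V_f((1-\eps)L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Let $g_0$ and $g_1$ conflict at $x$, and put $g_y=(1-y)g_0+yg_1$. The function $y\mapsto g_y^*(x)$ is convex and piecewise linear. It is not affine, since otherwise an arm optimal at $y=1/2$ would be optimal at both ends. So it has a kink in $(0,1)$.

The arms that are optimal just to the left of the kink have a different slope from those that are optimal just to the right. Hence, for every $\eps>0$, there is a conflicting pair $g,g'\in\F$ with $\|g-g'\|\le\eps$. If a subpolynomial sequence exists, Lemma~\ref{lem:info}(a) gives $\eps^2q(N)/2\ge(1-o(1))\log N$. As $\eps$ is arbitrary, $q(N)/\log N\to\infty$.
\end{proof}

\end{document}
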